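\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\kl}{\mathsf{kl}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\title{Tilting the Learning Rates in Optimal Transport:\\
A Faster Extragradient Method and a Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extragradient method of Li et al.\ for optimal transport has one learning rate for the
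transport plan and another for the dual variables. Balancing the two suggests that
$\sqrt{\log n}/\varepsilon$ iterations should suffice for accuracy $\varepsilon$ on $n$ points,
whereas the best known first-order bound is $O(\log n/\varepsilon)$. We determine how far the
rates can in fact be tilted. A simple variant of the method needs only
$\lceil 5\log n/(\varepsilon\log\log n)\rceil$ iterations, each of cost $O(n^2)$. Conversely,
every method that is built from entrywise operations and row, column and global reductions, and
that ignores the labels of the points, needs
$\Omega\big(\log n/(\varepsilon\log(\varepsilon^{-1}\log n))\big)$ iterations, even to estimate
the optimal value. This class contains Sinkhorn's algorithm, accelerated gradient methods,
mirror prox and area-convex methods. Its iteration complexity is therefore
$\Theta\big(\log n/(\varepsilon\log\log n)\big)$ whenever
$1/\mathrm{polylog}(n)\le\varepsilon\le1/45$.
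\end{abstract}

\tableofcontents

\section{Introduction}

Large optimal transport problems are usually solved by methods that sweep repeatedly over the
cost matrix, and the number of sweeps governs both their running time and their parallel depth.
This paper asks how that number must grow with the size of the problem.

Given probability vectors $\bm r,\bm c\in\mathbb R^n$ and a cost matrix
$\bm W=[w_{i,j}]\in[0,1]^{n\times n}$, we consider
\begin{equation}\label{eq:ot}
\OPT\coloneqq\min\big\{\langle\bm W,\bm P\rangle:\
\bm P\ge\bm 0,\ \bm P\bm 1=\bm r,\ \bm P^\top\bm 1=\bm c\big\}.
\end{equation}
A feasible plan of cost at most $\OPT+\varepsilon$ is called \emph{$\varepsilon$-optimal}.
Sinkhorn's algorithm finds one in $O(\log n/\varepsilon^2)$ iterations
\citep{cuturi,altschuler,dvurechensky}. Area convexity reduces this to
$\widetilde O(1/\varepsilon)$ \citep{sherman,jst}, and the sharpest bound we know of is
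$O(\log n/\varepsilon)$ \citep{jt}. \citet{li} obtained $\widetilde O(1/\varepsilon)$ by a
different route, an extragradient method whose learning rates are scaled by the prescribed
marginals.

That route exposes a degree of freedom. Up to a small additive correction to $c_j$, the method
uses the rate $\alpha/r_i$ for the $i$-th row of the plan and the rate $\beta/c_j$ for the
$j$-th dual variable. Its potential function starts at a value of order
\begin{equation}\label{eq:balance}
\frac{\log n}{\alpha}+\frac1\beta ,
\end{equation}
and as long as the column sums stay comparable to $\bm c$, stability asks only that
$\alpha\beta\lesssim1$. The best choice would seem to be $\alpha=1/\beta=\sqrt{\log n}$, which
predicts $\sqrt{\log n}/\varepsilon$ iterations. Yet \citet{li} take
$\alpha\asymp1/\beta\asymp1/\sqrt{\log(n/\varepsilon)}$, a tilt in the opposite direction,
which they use to control columns that receive far too much mass. This raises a question:
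\begin{center}
\emph{How far can the learning rates be tilted towards the plan,\\
and how much of the factor $\log n$ can be removed?}
\end{center}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
reference & method & iterations\\
\midrule
\citet{dvurechensky} & Sinkhorn & $O(\log n/\varepsilon^2)$\\
\citet{dvurechensky,lin} & accelerated gradient & $O(\sqrt{n\log n}/\varepsilon)$\\
\citet{li,burns} & extragradient & $O(\log n\,\log^{3/2}(n/\varepsilon)/\varepsilon)$\\
\citet{jt} & area convexity & $O(\log n/\varepsilon)$\\
\midrule
\textbf{Theorem~\ref{thm:upper}} & tilted extragradient &
 $O\big(\frac{\log n}{\varepsilon\log\log n}\big)$\\
\textbf{Theorem~\ref{thm:lower}} & any symmetric method &
 $\Omega\big(\frac{\log n}{\varepsilon\log(\varepsilon^{-1}\log n)}\big)$\\
\bottomrule
\end{tabular}
\caption{Iteration counts for costs in $[0,1]$, with all logarithmic factors shown. One
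iteration of each listed algorithm takes $O(n^2)$ operations. The lower bound applies to all of
them.}
\label{tab:compare}
\end{table}

\paragraph{Main contributions.}
The answer is that $\alpha$ can grow to order $\log\log n$ and no further; see
Table~\ref{tab:compare}.
\begin{itemize}
\item[1)] \emph{A faster method.} If overloaded columns are charged the maximal price at once,
then every $\alpha>0$ is admissible with $\beta=e^{-O(\alpha)}$. This gives
\[
O\Big(\frac{\log n}{\varepsilon\log\log n}\Big)\ \text{iterations}
\]
for all $n$ and $\varepsilon$ (Theorem~\ref{thm:upper}). To our knowledge, this is the first
$o(\log n)/\varepsilon$ bound for a first-order method.
\item[2)] \emph{A lower bound in which $\log n$ and $1/\varepsilon$ multiply.} We build two
cost matrices whose optimal values differ by more than $2\varepsilon$, but which no symmetric
method (Definition~\ref{def:sym}) can tell apart in fewer than
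\[
\Omega\Big(\frac{\log n}{\varepsilon\log(\varepsilon^{-1}\log n)}\Big)\ \text{iterations}
\]
(Theorem~\ref{thm:lower}). So the logarithm is not an artifact of using entropy, and the
prediction $\sqrt{\log n}/\varepsilon$ is false. The two theorems match up to a constant
factor when $\varepsilon\ge1/\mathrm{polylog}(n)$. They also yield round bounds for distributed
matching (Corollary~\ref{cor:local}).
\end{itemize}

\paragraph{Notation.}
Logarithms are natural, $(x)_+\coloneqq\max\{x,0\}$, and $\clip(x)$ is the point of $[0,1]$
nearest to $x$. For probability matrices,
$\KL(\bm P\,\|\,\bm Q)\coloneqq\sum_{i,j}P_{i,j}\log(P_{i,j}/Q_{i,j})$. For positive scalars,
$\kl(a,b)\coloneqq a\log(a/b)-a+b$. Multisets are written $\ms{\cdot}$, and $\bm P^\star$
denotes a solution of \eqref{eq:ot}.

\section{Algorithm and main results}

We first describe the method and then state the two bounds. Points of zero mass can be
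discarded, so we assume $\bm r,\bm c>\bm 0$; the upper bound does not use that the matrix is
square. As in \citet{li}, we write $P_{i,j}=r_ip_{i,j}$ with probability vectors $\bm p_i$, so
that the row constraints always hold.

\subsection{A penalized formulation}

Attach a price $y_j\in[0,1]$ to each column, and put
\[
f(\bm P,\bm y)\coloneqq\langle\bm W,\bm P\rangle+\langle\bm y,\bm P^\top\bm 1-\bm c\rangle .
\]
Maximizing over $\bm y$ charges one unit for each unit of mass in excess of $\bm c$. This
charge pays for the rounding procedure of \citet{altschuler}, as we recall in
Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $\widehat{\bm P}\ge\bm0$ satisfy $\widehat{\bm P}\bm1=\bm r$. In $O(n^2)$ operations one can
compute a feasible plan $\widetilde{\bm P}$ with
$\langle\bm W,\widetilde{\bm P}\rangle\le\max_{\bm y\in[0,1]^n}f(\widehat{\bm P},\bm y)$.
\end{lemma}

\subsection{An extragradient method with tilted learning rates}

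Let $\bm q^t\coloneqq(\bm P^t)^\top\bm1$ collect the column sums of the $t$-th iterate. Given a
threshold $K>1$, call column $j$ \emph{overloaded} at time $t$ if $q_j^t>Kc_j$. An iteration
has three parts.
\begin{itemize}
\item[1)] \emph{Predicting the prices:}
\begin{equation}\label{eq:predict}
\overline y_j^{\,t}=\begin{cases}
1,& q_j^t>Kc_j,\\
\clip\big(y_j^t+\frac{\beta}{c_j}(q_j^t-c_j)\big),& q_j^t\le Kc_j.
\end{cases}
\end{equation}
\item[2)] \emph{Updating the plan:}
\begin{equation}\label{eq:plan}
p_{i,j}^{t+1}=\frac{p_{i,j}^t\exp\big(-\alpha(w_{i,j}+\overline y_j^{\,t})\big)}
{\sum_l p_{i,l}^t\exp\big(-\alpha(w_{i,l}+\overline y_l^{\,t})\big)}.
\end{equation}
\item[3)] \emph{Correcting the prices:}
\begin{equation}\label{eq:correct}
y_j^{t+1}=\begin{cases}
y_j^t,& q_j^t>Kc_j,\\
\clip\big(y_j^t+\frac{\beta}{c_j}(q_j^{t+1}-c_j)\big),& q_j^t\le Kc_j.
\end{cases}
\end{equation}
\end{itemize}
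The division of the columns into two groups comes from the analysis of \citet{li}. They show
that the price of a column has already saturated by the time the column is overloaded, and this
is why their prices must move faster than their plan. Rule \eqref{eq:predict} imposes the
saturation directly, which leaves us free to make the prices slow.
Algorithm~\ref{alg:main} lists the full method.

\begin{algorithm}[t]
\DontPrintSemicolon
\textbf{Input:} $\bm W\in[0,1]^{n\times n}$, marginals $\bm r,\bm c$, rate $\alpha>0$, number
of iterations $T$.\;
Set $K$ and $\beta$ by \eqref{eq:param}; let $\bm P^0=\bm r\bm c^\top$ and
$\bm y^0=\frac12\bm1$.\;
\For{$t=0$ \KwTo $T-1$}{
Compute $\overline{\bm y}^{\,t}$ by \eqref{eq:predict}, $\bm P^{t+1}$ by \eqref{eq:plan}, and
$\bm y^{t+1}$ by \eqref{eq:correct}.\;}
\textbf{Output:} the plan $\widetilde{\bm P}$ given by Lemma~\ref{lem:round} for
$\widehat{\bm P}=\frac1T\sum_{t=1}^T\bm P^t$.\;
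\caption{Tilted extragradient method for optimal transport.}
\label{alg:main}
\end{algorithm}

\paragraph{Choice of parameters.}
One step can multiply a column sum by $e^{2\alpha}$, and the dual rate has to compensate for
this. We take
\begin{equation}\label{eq:param}
K=2\alpha+2,\qquad \beta=\frac{1}{\alpha Ke^{2\alpha}} .
\end{equation}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:upper}
For every $\alpha>0$ and $T\ge1$, Algorithm~\ref{alg:main} returns a feasible plan with
\begin{equation}\label{eq:upper}
\langle\bm W,\widetilde{\bm P}\rangle-\OPT\le
\frac1T\left(\frac{\log n}{\alpha}+\frac{\alpha(\alpha+1)e^{2\alpha}}{4}\right).
\end{equation}
In particular, if $n\ge3$ and $\alpha=\frac13\log\log n$, the plan is $\varepsilon$-optimal as
soon as
\[
T\ge\frac{5\log n}{\varepsilon\log\log n}.
\]
\end{theorem}

\begin{remark}
The learning rates do not depend on $\varepsilon$. The fixed choice $\alpha=1$ gives error at
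most $(\log n+4)/T$.
\end{remark}

To state the lower bound, we need to say what an iteration may do. The following definition
places no limit on computation or memory.

\begin{definition}\label{def:sym}
A \emph{symmetric method} keeps a state $x_{i,j}^t$, consisting of arbitrary data, for each
entry of the matrix. It starts from $x^0_{i,j}=(w_{i,j},r_i,c_j)$, and one \emph{sweep} is an
update
\[
x_{i,j}^{t+1}=\Phi_t\Big(x_{i,j}^t,\ \ms{x_{i,l}^t}_{l},\ \ms{x_{l,j}^t}_{l},\
\ms{x_{l,l'}^t}_{l,l'}\Big).
\]
The maps $\Phi_t$ are arbitrary and may depend on $n$ and $\varepsilon$, but not on $(i,j)$.
After $T$ sweeps, the method outputs either a matrix whose $(i,j)$ entry is a fixed function of
$x_{i,j}^T$, or a number that is a function of $\ms{x^T_{l,l'}}_{l,l'}$.
\end{definition}

A variable attached to a row or a column can be stored in each of its entries. Hence $O(1)$
sweeps suffice for any entrywise operation, any row or column sum, maximum or sort, any
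matrix-vector product, and any global inner product or norm. Every algorithm in
Table~\ref{tab:compare}, including its rounding step, is symmetric with $O(1)$ sweeps per
iteration, whatever its step sizes. Momentum, annealing, restarts, line searches and conjugate
gradient steps stay within the class, provided each inner step is counted. Methods that single
out rows by their labels or at random are outside it.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1/45$, and let $n\ge3$ satisfy $n\ge(\varepsilon^{-1}\log n)^8$. There are
two cost matrices in $\{0,1\}^{n\times n}$ with the following property for uniform marginals.
Any symmetric method that returns, on both matrices, an $\varepsilon$-optimal plan or a number
within $\varepsilon$ of $\OPT$ performs at least
\[
\frac{\log n}{720\,\varepsilon\log(\varepsilon^{-1}\log n)}
\]
sweeps.
\end{theorem}

For each fixed $A$, the two theorems show that the complexity of symmetric methods is
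\[
\Theta\Big(\frac{\log n}{\varepsilon\log\log n}\Big)
\qquad\text{for }(\log n)^{-A}\le\varepsilon\le1/45\text{ and large }n.
\]

\begin{remark}[The exponential in \eqref{eq:upper} is necessary]
Suppose that $T$ sweeps of some symmetric method achieve error
$(\alpha^{-1}\log n+\Gamma)/T$ for all $n$ and $T$, where $\alpha$ is large and $\Gamma\ge1$.
For $n=\lceil e^{\alpha\Gamma}\rceil$, accuracy $1/45$ then takes $O(\Gamma)$ sweeps.
Theorem~\ref{thm:lower} demands $\Omega(\alpha\Gamma/\log(\alpha\Gamma))$, so
$\Gamma\ge e^{\Omega(\alpha)}$. The balance \eqref{eq:balance} had suggested
$\Gamma\asymp\alpha$.
\end{remark}

Labels and randomness do not help when information travels only along the edges of a graph. In
the LOCAL model of distributed computing, vertices have distinct identifiers and exchange
messages of any length with their neighbors in synchronous rounds.

\begin{corollary}\label{cor:local}
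Consider the following task on bipartite graphs with $n$ vertices on each side and maximum
degree at most $\Delta\ge3$: output a fractional matching, whose expected size must be at least
$(1-\varepsilon)n$ if the graph has a perfect matching. It can be solved deterministically in
$O\big(\frac{\log\Delta}{\varepsilon\log\log\Delta}\big)$ rounds. If $\varepsilon\le1/45$ and
$\Delta\ge(\varepsilon^{-1}\log\Delta)^8$, then every randomized LOCAL algorithm for it needs
$\Omega\big(\frac{\log\Delta}{\varepsilon\log(\varepsilon^{-1}\log\Delta)}\big)$ rounds on some
such graph.
\end{corollary}

The lower bound applies in particular to $(1-\varepsilon)$-approximate maximum matching. The
proof is in Appendix~\ref{app:local}.

\section{Related works}

\paragraph{Extragradient methods.}
The extragradient idea is due to \citet{korpelevich}, and its mirror version to
\citet{nemirovski}. Predicting and correcting only the multipliers, with one proximal step for
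the primal variable in between, is the scheme of \citet{chenteboulle}. From \citet{li} we take
the row parametrization, the rates proportional to $1/c_j$, and the separate treatment of
overloaded columns. \citet{burns} implement the method of \citet{li} in linear memory. For its
unregularized version they prove an $O(\log n/T)$ bound, provided a cumulative error term stays
bounded. In our variant, rule \eqref{eq:predict} makes the corresponding term nonpositive at
every step.

\paragraph{Other algorithms for optimal transport.}
Reductions to positive linear programs give running time $\widetilde O(n^2/\varepsilon)$
\citep{blanchet,quanrud}, and \citet{dk} recently solved packing and covering programs in
$\widetilde O(1/\varepsilon)$ parallel iterations. \citet{he} proves dimension-free bounds for
Sinkhorn's algorithm under a structural condition on the costs. Theorem~\ref{thm:lower} shows
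that, for problem \eqref{eq:ot}, no symmetric method is dimension-free on all inputs.
Combinatorial and interior point algorithms \citep{lahn,brand} are not symmetric methods, and
we make no claim about their running times.

\paragraph{Distributed lower bounds.}
The work closest to Theorem~\ref{thm:lower} is that of \citet{kmw}; see also \citet{coupette}.
They prove that approximating matchings and vertex covers within a constant factor takes
$\Omega(\log\Delta/\log\log\Delta)$ rounds. The idea of hiding a sparse structure behind small
sets of geometrically increasing degree is theirs. For fixed $\varepsilon$, upper bounds of the
same order were obtained by \citet{bcs} and \citet{bcgs}, whose gain of $\log\log\Delta$ also
comes from large multiplicative steps. Separately, long paths give a lower bound of
$\Omega(1/\varepsilon)$ \citep{benbasat}. We know of no earlier bound in which the two factors
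multiply. Placing $1/\varepsilon$ hard instances in series does not suffice, since they can be
resolved simultaneously. Our construction keeps each one invisible until its predecessor has
been resolved.

\paragraph{Color refinement.}
A symmetric method learns no more than color refinement does. The stable coloring is known to
determine the value of a linear program \citep{grohe}, a fact that \citet{chengnn} apply to
graph neural networks. Our results quantify how many rounds of refinement are needed for an
approximate value.

\section{Analysis}

We prove Theorem~\ref{thm:upper} and then Theorem~\ref{thm:lower}.

\subsection{Preliminary facts}

The function $\kl(\cdot,b)$ vanishes to first order at $b$, and its second derivative at $a$ is
$1/a$. Hence
\begin{equation}\label{eq:kl-quad}
\kl(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}} .
\end{equation}
On the region $a\le b$, it decreases in $a$ and increases in $b$. Applying the log-sum
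inequality to each column gives
\begin{equation}\label{eq:logsum}
\KL(\bm P^{t+1}\,\|\,\bm P^t)\ge\sum_j\kl(q_j^{t+1},q_j^t).
\end{equation}
Finally, every exponential in \eqref{eq:plan} lies in $[e^{-2\alpha},1]$, so
\begin{equation}\label{eq:growth}
q_j^{t+1}\le e^{2\alpha}q_j^t .
\end{equation}

The lower bound rests on the following form of the color refinement argument.

\begin{lemma}\label{lem:indist}
Let $\bm W^{(0)},\bm W^{(1)}\in\{0,1\}^{n\times n}$, with uniform marginals. Let
$\mathcal R_0,\dots,\mathcal R_\tau$ and $\mathcal C_0,\dots,\mathcal C_\tau$ be successively
finer partitions of the rows and of the columns. Suppose that the following statements hold,
together with their counterparts with rows and columns exchanged.
\begin{itemize}
\item[(i)] For $t\le\tau$, each row has equally many zeros in the two matrices within each cell
of $\mathcal C_t$.
\item[(ii)] For $t<\tau$, these numbers depend on the row only through its cell in
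$\mathcal R_{t+1}$.
\end{itemize}
Then a symmetric method with $T\le\tau$ sweeps outputs the same number, or matrices of the same
cost, on the two instances.
\end{lemma}

\begin{proof}
Write $\mathcal R_t(i)$ and $\mathcal C_t(j)$ for the cells containing $i$ and $j$. We show
that for $t\le\tau$ there is a function $\phi_t$, common to both instances, such that
\begin{equation}\label{eq:state}
x^t_{i,j}=\phi_t\big(w_{i,j},\mathcal R_t(i),\mathcal C_t(j)\big).
\end{equation}
This is clear for $t=0$. Assume it for some $t<\tau$. By (i), each triple
$(w_{i,j},\mathcal R_t(i),\mathcal C_t(j))$ occurs equally often in the two instances, so the
multisets of all states agree. By (i) and (ii), the multiset of states in row $i$ is determined
by $\mathcal R_{t+1}(i)$, in the same way in both instances. The same holds for columns. This
gives \eqref{eq:state} for $t+1$. At time $T$, the output number or the cost of the output
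matrix is determined by the counts of the triples, which agree by (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

Fix $\bm u\in[0,1]^n$. The heart of the proof is the following bound, which we establish for
every column $j$ and every $t$:
\begin{equation}\label{eq:column}
(u_j-\overline y_j^{\,t})(q_j^{t+1}-c_j)\le
\frac{c_j}{2\beta}\Big[(u_j-y_j^t)^2-(u_j-y_j^{t+1})^2\Big]+\frac1\alpha\kl(q_j^{t+1},q_j^t).
\end{equation}
In Steps 2 and 3 we drop $j$ and $t$, and mark time $t+1$ by a superscript $+$.

\subsubsection*{Step 1: an identity for the plan}
By \eqref{eq:plan}, $\log(P^{t+1}_{i,j}/P^t_{i,j})+\alpha(w_{i,j}+\overline y_j^{\,t})$ depends
only on $i$. The matrix $\bm P^\star-\bm P^{t+1}$ has zero row sums, and $\bm P^\star$ has
column sums $\bm c$. Therefore
\begin{align}
\alpha\big[f(\bm P^{t+1},\overline{\bm y}^{\,t})-\OPT\big]
&=\sum_{i,j}(P^\star_{i,j}-P^{t+1}_{i,j})\log\frac{P^{t+1}_{i,j}}{P^t_{i,j}}\notag\\
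&=\KL(\bm P^\star\|\bm P^t)-\KL(\bm P^\star\|\bm P^{t+1})-\KL(\bm P^{t+1}\|\bm P^t).
\label{eq:primal}
\end{align}

\subsubsection*{Step 2: columns that are not overloaded}
Put $g=\beta(q-c)/c$ and $g^+=\beta(q^+-c)/c$. Since $y^+$ and $\overline y$ are the
projections of $y+g^+$ and $y+g$ onto $[0,1]$,
\begin{align*}
g^+(u-y^+)&\le(y^+-y)(u-y^+)=\tfrac12\big[(u-y)^2-(u-y^+)^2-(y^+-y)^2\big],\\
g\,(y^+-\overline y)&\le(\overline y-y)(y^+-\overline y)
\le\tfrac12\big[(y^+-y)^2-(y^+-\overline y)^2\big].
\end{align*}
Also $(g^+-g)(y^+-\overline y)\le\frac12(g^+-g)^2+\frac12(y^+-\overline y)^2$. Adding the three
inequalities and multiplying by $c/\beta$ yields
\[
(u-\overline y)(q^+-c)\le\frac{c}{2\beta}\big[(u-y)^2-(u-y^+)^2\big]+\frac{\beta}{2c}(q^+-q)^2 .
\]
By \eqref{eq:growth}, $\max\{q,q^+\}\le Ke^{2\alpha}c$. So \eqref{eq:kl-quad} bounds the last
term by $\beta Ke^{2\alpha}\kl(q^+,q)$, which equals $\kl(q^+,q)/\alpha$ by \eqref{eq:param}.
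This proves \eqref{eq:column}.

\subsubsection*{Step 3: overloaded columns}
Here $\overline y=1$ and $y^+=y$, so \eqref{eq:column} reads
$(1-u)(c-q^+)\le\kl(q^+,q)/\alpha$. If $q^+\ge c$, the left side is nonpositive. Otherwise it
is at most $c$, and $q^+<c<Kc<q$. Monotonicity of $\kl$ and $\log K\le K/2$ then give
\[
\kl(q^+,q)\ge\kl(c,Kc)=c(K-1-\log K)\ge c(K/2-1)=\alpha c .
\]

\subsubsection*{Step 4: summing over the iterations}
Sum \eqref{eq:column} over $j$ and add $1/\alpha$ times \eqref{eq:primal}. The left side
becomes $f(\bm P^{t+1},\bm u)-\OPT$. By \eqref{eq:logsum}, the $\kl$ terms are absorbed by
$-\KL(\bm P^{t+1}\|\bm P^t)/\alpha$, and what remains telescopes in $t$. As $f(\cdot,\bm u)$ is
affine,
\begin{equation}\label{eq:final}
T\big[f(\widehat{\bm P},\bm u)-\OPT\big]\le
\frac{\KL(\bm P^\star\|\bm P^0)}{\alpha}+\sum_j\frac{c_j(u_j-\frac12)^2}{2\beta}
\le\frac{\KL(\bm P^\star\|\bm P^0)}{\alpha}+\frac1{8\beta}.
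\end{equation}
Since $P^\star_{i,j}\le r_i$, we have
$\KL(\bm P^\star\|\bm r\bm c^\top)\le\sum_jc_j\log(1/c_j)\le\log n$. Maximizing over $\bm u$
and applying Lemma~\ref{lem:round} proves \eqref{eq:upper}.

If $\log n=e^{3\alpha}$, the ratio of the second term in \eqref{eq:upper} to the first is
$(\alpha^3+\alpha^2)e^{-\alpha}/4\le(27e^{-3}+4e^{-2})/4<1/2$. The error is then at most
$4.5\log n/(T\log\log n)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Both instances contain two chains of about $\ell\asymp1/\varepsilon$ blocks. One chain starts
at a source of mass and the other at a sink. The far ends are joined in one instance and not in
the other. Between consecutive blocks we insert a few extra vertices, called hubs. Their total
capacity is too small to replace the missing link, but they delay the identification of each
new block by $2k$ sweeps. Loops equalize all degrees, so that no part of a chain can be
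identified ahead of its turn.

Set
\[
\ell=\Big\lfloor\frac1{45\varepsilon}\Big\rfloor,\qquad
k=\Big\lfloor\frac{\log n}{8\log(\varepsilon^{-1}\log n)}\Big\rfloor,\qquad b=6k\ell .
\]
The hypotheses of the theorem ensure that $k,\ell\ge1$.

\subsubsection*{Step 1: two multigraphs}
\emph{Vertices.} The vertex set $V$ is divided into stages $0,1,\dots,\ell+1$. Stage $m$
contains two blocks $B_m^+$ and $B_m^-$ of $b$ vertices each. For $1\le m\le\ell$ it also
contains hubs $h^\sigma_{m,s}$, where $1\le s\le2k$ and $\sigma\in\{+,-\}$. The hubs
$h^+_{m,s}$ and $h^-_{m,s}$ are distinct when $s$ is odd, and are the same vertex when $s$ is
even. There are $3k\ell=b/2$ hubs in all, and
\begin{equation}\label{eq:size}
M\coloneqq|V|=(2\ell+\tfrac92)b\le39k\ell^2\le(\varepsilon^{-1}\log n)^2,
\qquad\text{so that}\qquad M^{2k+2}\le M^{4k}\le n .
\end{equation}
Let $V_{>m}$ be the union of the stages after $m$. For $1\le m\le\ell$ and $0\le s\le2k$,
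define
\[
X^\sigma_{m,s}=B_m^\sigma\cup\{h^\sigma_{m,s'}:s'\le s\text{ odd}\},\qquad
Y_{m,s}=V_{>m}\cup\{h^+_{m,s'}:s'\le s\text{ even}\}.
\]
Put $Z_m^\sigma=X^\sigma_{m,2k}$ for $1\le m\le\ell$, and
$Z^\sigma_{\ell+1}=B^\sigma_{\ell+1}$.

\medskip\noindent\emph{Chain edges.} For $0\le m\le\ell$ and each $\sigma$, join every vertex
of $B_m^\sigma$ to every vertex of $Z_{m+1}^\sigma$ by one edge.

\medskip\noindent\emph{Hub edges.} For $1\le m\le\ell$ and each $\sigma$, we build bipartite
multigraphs $G^\sigma_{m,s}$ with sides $X^\sigma_{m,s}$ and $Y_{m,s}$. The edges of
$G^\sigma_{m,0}$ are the chain edges between $B_m^\sigma$ and $Z^\sigma_{m+1}$. To obtain
$G^\sigma_{m,s}$ from $G^\sigma_{m,s-1}$, add $h^\sigma_{m,s}$ to its side, and join it to each
vertex $v$ of the opposite side by
\[
d_{\max}-d(v)\quad\text{parallel edges}.
\]
Here $d(v)$ is the degree of $v$ in $G^\sigma_{m,s-1}$, and $d_{\max}$ is the largest such
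degree on that side. Thus each new hub makes the degrees on the opposite side equal.

\medskip\noindent\emph{The two multigraphs.} Multigraph $0$ consists of all chain and hub
edges. Multigraph $1$ has, in addition, one edge between every vertex of $B^+_{\ell+1}$ and
every vertex of $B^-_{\ell+1}$. Let $a(v,z)=a(z,v)$ be the number of edges between distinct
vertices $v$ and $z$.

Each pair receives edges at most once in this construction. By induction, degrees in
$G^\sigma_{m,s-1}$ are at most $M^s$, so $a(v,z)\le M^{2k}$. With $D=M^{2k+1}$, we complete
each multigraph by loops,
\[
a(v,v)=D-\sum_{z\ne v}a(v,z)\ \ge1 .
\]
Writing $a(v,C)=\sum_{z\in C}a(v,z)$, we have $a(v,V)=D$ for every $v$ in both multigraphs.

\subsubsection*{Step 2: the cost matrices and their optimal values}
Let $N=\lfloor n/(M-b)\rfloor$. By \eqref{eq:size}, $N\ge D$. Index rows by
$(V\setminus B_0^-)\times\mathbb Z_N$ and columns by $(V\setminus B_0^+)\times\mathbb Z_N$.
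Give row $(v,\xi)$ and column $(z,\xi')$ the cost
\[
0\quad\text{if }\ \xi'-\xi\in\{0,1,\dots,a(v,z)-1\}\pmod N,\qquad\qquad 1\quad\text{otherwise}.
\]
Every row and every column of the $N\times N$ submatrix indexed by $(v,z)$ then has exactly
$a(v,z)$ zeros. To reach size $n$, add $n-(M-b)N$ padding rows and as many padding columns. Two
padding points have cost $0$, and a padding point has cost $1$ to every other point. The two
multigraphs define the matrices $\bm W^{(0)}$ and $\bm W^{(1)}$.

For $\bm W^{(1)}$, let $\pi$ map each block of the list
\[
B_0^+,\ B_1^+,\ \dots,\ B^+_{\ell+1},\ B^-_{\ell+1},\ \dots,\ B_1^-,\ B_0^-,
\]
except the last, bijectively onto the next one, and let $\pi$ fix the hubs. Then
$a(v,\pi(v))\ge1$. Matching $(v,\xi)$ to $(\pi(v),\xi)$, and padding to padding, costs nothing.
So $\OPT=0$.

For $\bm W^{(0)}$, consider the $(\ell+2)bN$ rows over $B_0^+\cup\dots\cup B^+_{\ell+1}$. Their
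zeros lie in columns over $B_1^+\cup\dots\cup B^+_{\ell+1}$ or over hubs, and there are
$(\ell+\frac32)bN$ such columns. Every feasible plan therefore moves mass at least $bN/(2n)$ at
cost $1$. Since $N\ge n/(2(M-b))$ and $M-b\le\frac{11}2\ell b$,
\begin{equation}\label{eq:gap}
\OPT\ge\frac{bN}{2n}\ge\frac1{22\ell}>2\varepsilon .
\end{equation}

\subsubsection*{Step 3: a slowly refining sequence of partitions}
Let $\cP_{m,s}$ be the partition of $V$ into the three \emph{large cells} $X^+_{m,s}$,
$X^-_{m,s}$, $Y_{m,s}$ and singletons. The singletons are the vertices of stages before $m$ and
the hubs of stage $m$ with index above $s$. List these partitions in the order
\[
\cP_{1,2k},\ \cP_{1,2k-1},\ \dots,\ \cP_{1,0},\ \ \cP_{2,2k},\ \dots,\ \cP_{2,0},\ \
\dots,\ \ \cP_{\ell,0},
\]
and rename them $\cP_0,\dots,\cP_\tau$, where $\tau=\ell(2k+1)-1$. Each one refines its
predecessor. We claim that, in both multigraphs,
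\begin{equation}\label{eq:claim}
v\mapsto a(v,C)\ \text{ is constant on } C'
\qquad\text{for all }t<\tau,\ C\in\cP_t,\ C'\in\cP_{t+1}.
\end{equation}
This is proved in Section~\ref{sec:claim}.

\subsubsection*{Step 4: applying Lemma~\ref{lem:indist}}
The two multigraphs have the same degrees and differ only on pairs inside
$B^+_{\ell+1}\cup B^-_{\ell+1}$. This set lies within one cell of every $\cP_t$. Hence $a(v,C)$
is the same in both, for every $v$ and every $C\in\cP_t$.

Let $\mathcal R_t$ and $\mathcal C_t$ consist of the sets $C\times\mathbb Z_N$ with
$C\in\cP_t$, and one further cell for the padding. The vertices of $B_0^\pm$ are singletons in
every $\cP_t$, so omitting them from the rows or columns only removes whole cells. The previous
paragraph gives condition (i) of Lemma~\ref{lem:indist}, and \eqref{eq:claim} gives condition
(ii). The counterparts for columns follow because $a$ is symmetric.

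A method with at most $\tau$ sweeps thus reports the same value or cost on both instances. By
\eqref{eq:gap}, it fails on one of them. The number of sweeps must be at least
\[
\ell(2k+1)\ge\frac1{90\varepsilon}\cdot\frac{\log n}{8\log(\varepsilon^{-1}\log n)},
\]
which is the bound in Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Claim~\eqref{eq:claim}}\label{sec:claim}

\subsubsection*{Step 1: three properties of the construction}
\begin{itemize}
\item[(a)] \emph{For $s\ge1$, the degree in $G^\sigma_{m,s}$ is constant on $X^\sigma_{m,s-1}$
and constant on $Y_{m,s-1}$.}

The side opposite to $h^\sigma_{m,s}$ has just been equalized. The old vertices on the side of
$h^\sigma_{m,s}$ keep their degrees. These were equalized by the previous hub if $s\ge2$, and
all equal $|Z^\sigma_{m+1}|$ if $s=1$.

\item[(b)] \emph{For $s\ge2$, the function $a(\cdot,h^\sigma_{m,s})$ is constant on each of
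$X^+_{m,s-2}$, $X^-_{m,s-2}$ and $Y_{m,s-2}$.}

If $s$ is odd, the function vanishes on the first two sets. On the third it equals
$d_{\max}-d(\cdot)$, which is constant by (a) applied to $s-1$. If $s$ is even, it vanishes on
the third set, and the same reasoning applies to each of the first two.

\item[(c)] \emph{If $z$ lies in a stage $m\le\ell$, then $a(\cdot,z)$ is constant on each of
$Z^+_{m+1}$, $Z^-_{m+1}$ and $V_{>m}\setminus(Z^+_{m+1}\cup Z^-_{m+1})$.}

Consider $a(\cdot,z)$ on $V_{>m}$. If $z\in B_m^\sigma$, it is the indicator of
$Z^\sigma_{m+1}$. If $z=h^\sigma_{m,1}$, it is $b$ times the indicator of the complement of
$Z^\sigma_{m+1}$. For all other hubs it is constant by (b).
\end{itemize}

\subsubsection*{Step 2: checking all pairs of cells}
Write $\cP_{t+1}=\cP_{m,s}$. There is nothing to prove if $C'$ is a singleton, so let $C'$ be a
large cell. It suffices to treat the cells $C\in\cP_t$ that are disjoint from $C'$. Exactly one
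other cell remains, and the claim for it follows from $a(v,V)=D$.

Suppose first that $C$ consists of vertices from stages before $m$. For each such stage, $C'$
lies inside one of the three sets in (c). So $a(\cdot,z)$ is constant on $C'$ for every
$z\in C$. This settles the case $s=2k$ entirely: there $\cP_t=\cP_{m-1,0}$, and the only cell
not of this kind is $V_{>m-1}$, which contains $C'$.

Now let $s<2k$, so that $\cP_t=\cP_{m,s+1}$. Three possibilities remain.
\begin{itemize}
\item $C$ is a hub of stage $m$ with index at least $s+2$. Then (b) applies.
\item $(C',C)$ is $(X^\sigma_{m,s},Y_{m,s+1})$ or $(Y_{m,s},X^\sigma_{m,s+1})$. Then $a(v,C)$
is the degree of $v$ in $G^\sigma_{m,s+1}$, and (a) applies.
\item $(C',C)=(X^\sigma_{m,s},X^{-\sigma}_{m,s+1})$. Then $a(v,C)=0$.
\end{itemize}
This proves \eqref{eq:claim}. \qed

\section{Discussion}

Tilting the learning rates of \citet{li} towards the plan saves a factor of $\log\log n$, and no
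symmetric method can save more when $\varepsilon\ge1/\mathrm{polylog}(n)$. The saving is
asymptotic, and we have not tested the method numerically.

Several questions remain. For smaller $\varepsilon$, the two bounds differ by a factor of order
$\log(1/\varepsilon)/\log\log n$. In particular, we do not know whether $O(1/\varepsilon)$
sweeps suffice when $\varepsilon$ is a negative power of $n$. Algorithm~\ref{alg:main} averages
its iterates, and it would be useful to reach the same rate with the last iterate, which can be
stored in linear memory as in \citet{burns}. Finally, our upper bound relies on knowing the
column sums of the optimal plan in advance. General box-simplex games offer no such
information, and there the full factor $\log n$ may be necessary.

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

Let $\bm q=\widehat{\bm P}^\top\bm1$ and $\delta=\sum_j(q_j-c_j)_+$, so that
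$\max_{\bm y}f(\widehat{\bm P},\bm y)=\langle\bm W,\widehat{\bm P}\rangle+\delta$. If
$\delta=0$, then $\widehat{\bm P}$ is feasible. Otherwise, multiply each column with $q_j>c_j$
by $c_j/q_j$, and call the result $\bm F$. The vectors $\bm e=\bm r-\bm F\bm1$ and
$\bm e'=\bm c-\bm F^\top\bm1$ are nonnegative, and each has total mass $\delta$. Hence
$\widetilde{\bm P}=\bm F+\bm e\bm e'^\top/\delta$ is feasible. As $\bm F\le\widehat{\bm P}$ and
$0\le w_{i,j}\le1$, its cost is at most $\langle\bm W,\widehat{\bm P}\rangle+\delta$. \qed

\section{Proof of Corollary~\ref{cor:local}}\label{app:local}

\paragraph{The upper bound.}
Run \eqref{eq:predict}--\eqref{eq:correct} with uniform marginals and $\bm W=\bm0$, starting
with $\bm p_i^0$ uniform on the neighbors of $i$. Each iteration takes two rounds. Let
$\widehat{\bm p}_i$ be the average of the iterates, and give edge $(i,j)$ the weight
$\widehat p_{i,j}/\max\{1,\sum_l\widehat p_{l,j}\}$. This is always a fractional matching.

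If a perfect matching exists, let $\bm P^\star$ be the corresponding plan. Then
$\KL(\bm P^\star\|\bm P^0)\le\log\Delta$, and the derivation of \eqref{eq:final} holds with all
sums restricted to edges. The output has size
$n\big(1-\max_{\bm u}f(\widehat{\bm P},\bm u)\big)$, so the choice
$\alpha=\frac13\log\log\Delta$ gives the stated bound.

\paragraph{The lower bound.}
Apply the construction of Section~\ref{sec:proof-lower} with $n=\Delta$, and let $H_0$ and
$H_1$ be the bipartite graphs of zero-cost pairs. For $t\le\tau$, the tree of non-backtracking
walks of length at most $t$ from a vertex depends only on its cell at level $t$, and not on the
graph. To see this, note that conditions (i) and (ii) of Lemma~\ref{lem:indist} let the
level-$s$ cell of a vertex determine the multiset of level-$(s-1)$ cells of its neighbors. By
induction on $s$, the depth-$s$ subtree below a vertex is then determined by the level-$s$
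cells of that vertex and its parent.

Every finite graph has finite covers of arbitrarily large girth. Indeed, if $E$ is its edge
set, replace each vertex $v$ by the vertices $(v,\bm x)$ with $\bm x\in\mathbb Z_2^E$, and each
edge $e=vz$ by the edges joining $(v,\bm x)$ to $(z,\bm x+\bm1_e)$. A cycle in this cover
projects to a closed non-backtracking walk that uses every edge an even number of times, so the
girth at least doubles. By iterating and taking disjoint copies, we obtain covers of $H_0$ and
$H_1$ with the same number $n'$ of vertices per side and girth above $2\tau+1$. Their degrees
are at most $\Delta$. The cover of $H_1$ has a perfect matching. In the cover of $H_0$, the
count behind \eqref{eq:gap} shows that every fractional matching has size below
$(1-2\varepsilon)n'$.

Assign identifiers and port numbers uniformly at random. For an algorithm with fewer than
$\tau$ rounds, the expected total weight at a vertex depends only on the isomorphism type of
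its ball of radius $\tau$, which is the tree described above. The expected size of the output
is therefore the same on both covers. It is below $(1-2\varepsilon)n'$, so the algorithm fails
on the cover of $H_1$. \qed

\begin{thebibliography}{99}\small

\bibitem[Altschuler et al.(2017)]{altschuler}
Altschuler, J., Niles-Weed, J., and Rigollet, P. (2017).
Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration.
In \emph{NeurIPS}.

\bibitem[Bar-Yehuda et al.(2017a)]{bcgs}
Bar-Yehuda, R., Censor-Hillel, K., Ghaffari, M., and Schwartzman, G. (2017a).
Distributed approximation of maximum independent set and maximum matching. In \emph{PODC}.

\bibitem[Bar-Yehuda et al.(2017b)]{bcs}
Bar-Yehuda, R., Censor-Hillel, K., and Schwartzman, G. (2017b).
A distributed $(2+\varepsilon)$-approximation for vertex cover in
$O(\log\Delta/\varepsilon\log\log\Delta)$ rounds. \emph{Journal of the ACM}, 64(3).

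\bibitem[Ben-Basat et al.(2019)]{benbasat}
Ben-Basat, R., Kawarabayashi, K., and Schwartzman, G. (2019).
Parameterized distributed algorithms. In \emph{DISC}.

\bibitem[Blanchet et al.(2018)]{blanchet}
Blanchet, J., Jambulapati, A., Kent, C., and Sidford, A. (2018).
Towards optimal running times for optimal transport. arXiv:1810.07717.

\bibitem[Burns and Liang(2026)]{burns}
Burns, M.~X. and Liang, J. (2026).
Log-averaged mirror prox for fast, large-scale optimal transport in linear space.
arXiv:2511.11359.

\bibitem[Chen and Teboulle(1994)]{chenteboulle}
Chen, G. and Teboulle, M. (1994).
A proximal-based decomposition method for convex minimization problems.
\emph{Mathematical Programming}, 64:81--101.

\bibitem[Chen et al.(2023)]{chengnn}
Chen, Z., Liu, J., Wang, X., Lu, J., and Yin, W. (2023).
On representing linear programs by graph neural networks. In \emph{ICLR}.

\bibitem[Coupette and Lenzen(2021)]{coupette}
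Coupette, C. and Lenzen, C. (2021). A breezing proof of the KMW bound. In \emph{SOSA}.

\bibitem[Cuturi(2013)]{cuturi}
Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport.
In \emph{NeurIPS}.

\bibitem[Diakonikolas and Kornowski(2026)]{dk}
Diakonikolas, J. and Kornowski, G. (2026).
Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

\bibitem[Dvurechensky et al.(2018)]{dvurechensky}
Dvurechensky, P., Gasnikov, A., and Kroshnin, A. (2018).
Computational optimal transport: Complexity by accelerated gradient descent is better than by
Sinkhorn's algorithm. In \emph{ICML}.

\bibitem[Grohe et al.(2014)]{grohe}
Grohe, M., Kersting, K., Mladenov, M., and Selman, E. (2014).
Dimension reduction via colour refinement. In \emph{ESA}.

\bibitem[He(2026)]{he}
He, K. (2026). Dimension-free Sinkhorn for optimal transport: Bypassing extremal costs.
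arXiv:2604.03787.

\bibitem[Jambulapati et al.(2019)]{jst}
Jambulapati, A., Sidford, A., and Tian, K. (2019).
A direct $\widetilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport.
In \emph{NeurIPS}.

\bibitem[Jambulapati and Tian(2023)]{jt}
Jambulapati, A. and Tian, K. (2023).
Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations.
In \emph{NeurIPS}.

\bibitem[Korpelevich(1976)]{korpelevich}
Korpelevich, G.~M. (1976).
The extragradient method for finding saddle points and other problems.
\emph{Matecon}, 12:747--756.

\bibitem[Kuhn et al.(2016)]{kmw}
Kuhn, F., Moscibroda, T., and Wattenhofer, R. (2016).
Local computation: Lower and upper bounds. \emph{Journal of the ACM}, 63(2).

\bibitem[Lahn et al.(2019)]{lahn}
Lahn, N., Mulchandani, D., and Raghvendra, S. (2019).
A graph theoretic additive approximation of optimal transport. In \emph{NeurIPS}.

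\bibitem[Li et al.(2023)]{li}
Li, G., Chen, Y., Huang, Y., Chi, Y., Poor, H.~V., and Chen, Y. (2023).
Fast computation of optimal transport via entropy-regularized extragradient methods.
arXiv:2301.13006.

\bibitem[Lin et al.(2022)]{lin}
Lin, T., Ho, N., and Jordan, M.~I. (2022).
On the efficiency of entropic regularized algorithms for optimal transport.
\emph{Journal of Machine Learning Research}, 23(137):1--42.

\bibitem[Nemirovski(2004)]{nemirovski}
Nemirovski, A. (2004).
Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz
continuous monotone operators and smooth convex-concave saddle point problems.
\emph{SIAM Journal on Optimization}, 15(1):229--251.

\bibitem[Quanrud(2018)]{quanrud}
Quanrud, K. (2018). Approximating optimal transport with linear programs. arXiv:1810.05957.

\bibitem[Sherman(2017)]{sherman}
Sherman, J. (2017).
Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow.
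In \emph{STOC}.

\bibitem[van den Brand et al.(2020)]{brand}
van den Brand, J., Lee, Y.~T., Nanongkai, D., Peng, R., Saranurak, T., Sidford, A., Song, Z.,
and Wang, D. (2020).
Bipartite matching in nearly-linear time on moderately dense graphs. In \emph{FOCS}.

\end{thebibliography}
\end{document}
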